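\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rloo}{\mathcal{R}_{\mathrm{loo}}}

\title{Bounded-Distortion Riemannian Metric Learning:\\ A Sharp Threshold for Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounding the distortion of a learned metric has been proposed as a safeguard against overfitting. We determine how much protection it gives when the learner may choose any Riemannian metric of distortion at most $K$ on $\R^d$, with $d\ge2$ fixed, and the same $n$ labelled points are then used for a $k$-nearest neighbor vote. For uniform inputs with constant label noise and $k\le\sqrt n$, the worst-case error of the vote as an estimate of the class probability is $k^{-\Theta(1/K^{d-1})}$, up to constant factors. The number of neighbors needed is therefore exponential in $K^{d-1}$. For every noisy distribution with locally H\"older class densities, and $k\to\infty$ with $k\le n^{1-\epsilon}$, the vote is consistent uniformly over these metrics if and only if $K=o((\log k)^{1/(d-1)})$. In the uniform model with $d\ge3$, a large constant multiple of this distortion already permits a leave-one-out error near zero together with a test error near that of the worst classifier. The upper bounds hold for all length metrics, and the lower bounds use only smooth conformal metrics.
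\end{abstract}

\section{Introduction}\label{sect:intro}

A metric is usually learned so that a nearest neighbor rule can use it, and the same labelled sample usually serves both purposes. This creates a risk of overfitting. A learner that has seen the labels can bring some training points closer to a query and send others away, so that the vote no longer averages out the label noise.

Liao, Shi, Ma, Zhu and Jia~\cite{liao} proposed to limit this freedom by bounding the \emph{distortion} of the learned metric relative to the original one. They treated a single Mahalanobis matrix and proved a generalization bound for a pairwise loss, which grows with the distortion but does not tend to zero with the sample size. They left non-Mahalanobis metrics for future work. That case is the real test of the proposal. A single matrix has few parameters whatever its distortion. A matrix that varies from point to point, that is, a Riemannian metric, has infinitely many, and the distortion bound must then control overfitting unaided.

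This paper determines when it does. Fix $d\ge2$, and let the learner choose any Riemannian metric of distortion at most $K$ after seeing the sample. We impose no parametric form, no bound on derivatives and no stability condition. The answer is governed by the ratio $(\log k)/K^{d-1}$.

First, bounded distortion suffices. For fixed $K$ and every input distribution with a density, the $k$-nearest neighbor (kNN) rule is consistent uniformly over all these metrics when $k\to\infty$ and $k/n\to0$ (Corollary~\ref{cor:consistent}). Second, the distortion enters the \emph{exponent} of the rate. For uniform inputs, constant noise and $k\le\sqrt n$, the worst-case error of the vote lies between $c\,k^{-C/K^{d-1}}$ and $C\,k^{-c/K^{d-1}}$ (Theorem~\ref{thm:rate}). Third, for every noisy distribution with locally H\"older class densities, and $k\to\infty$ with $k\le n^{1-\epsilon}$, the vote is uniformly consistent exactly when $K^{d-1}=o(\log k)$ (Theorem~\ref{thm:threshold}). Finally, in the uniform model with $d\ge3$, classification passes from no overfitting to almost total overfitting within a constant factor of this threshold (Theorem~\ref{thm:collapse}).

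Both directions come from one geometric question: how much of the volume of a ball can lie very close to its boundary? That is the part of a neighborhood in which a learner can select individual points. We bound it by a maximal function argument. We then match the bound by a metric that contains a tree of fast roads, whose leaves are all equally far from the root.

\section{Related Work}\label{sect:related}

Position-dependent metrics for kNN include the adaptive rule of Hastie and Tibshirani~\cite{hastie} and the multi-metric form of LMNN~\cite{lmnn}. Hauberg, Freifeld and Black~\cite{hauberg} combine learned local matrices into a Riemannian metric and use its geodesic distance. This is the model considered here.

Generalization bounds for metric learning mostly concern a parametric family, with a pairwise or triplet loss or a classifier of bounded complexity~\cite{cao,bellet,verma}. A recent bound for learned local metrics~\cite{touza} uses a parametric family and an independent validation sample. The classical theory of kNN assumes a fixed metric~\cite{stone,cd} or a fixed feature map~\cite{rimanic}. Devroye, Gy\"orfi and Lugosi~\cite[Chapter~26]{dgl} discuss data-dependent linear metrics. Hatko~\cite{hatko} proves consistency for uniformly equivalent distances chosen independently of the sample, and discusses the obstacles to choosing them from the labels. Balls of Mahalanobis metrics are ellipsoids, so label dependence can be handled by VC theory in that case. This route is closed for us: when $d\ge3$, the balls of a single conformal metric can have arbitrarily large VC dimension~\cite{do}. We know of no earlier guarantee for kNN that is uniform over all Riemannian metrics of bounded distortion.

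The geometric tools have earlier sources. Thin annuli have small measure in doubling length spaces~\cite{cm,buckley}. Koskela and Rohde~\cite{kr} found the sharp exponent $d-1$ in dimension bounds for mean porous sets and boundaries of John domains. Our Lemma~\ref{lem:shell} adapts their maximal function method. We prove it in full because the threshold requires a prefactor independent of $K$. Our lower bounds start from the H-tree, which is used to distribute clock signals with equal delays~\cite{fk}. The contributions here are the pruned trees, the label-dependent metrics built from them, and the matching statistical bounds.

\section{Bounded-Distortion Riemannian Metric Learning}\label{sect:model}

We first fix notation. The dimension $d\ge2$ is fixed. We write $|x|$ for the Euclidean norm, $|A|$ for Lebesgue measure and $B(x,r)$ for a closed Euclidean ball. The positive constants $c,C$ may change from line to line and depend only on $d$, unless stated otherwise. All proofs are in the appendix.

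\subsection{Distortion of a Learned Metric}

\begin{definition}
A metric is a \emph{length metric} if the distance between any two points is the infimum of the lengths of the curves joining them. For $K\ge1$, let $\Len_K$ be the class of length metrics $\rho$ on $\R^d$ with
\begin{equation}\label{eq:distortion}
|x-y|\le\rho(x,y)\le K|x-y|\qquad\text{for all }x,y.
\end{equation}
Let $\Conf_K\subset\Len_K$ be the class of \emph{smooth conformal} metrics $\rho(x,y)=\inf_\gamma\int w(\gamma)|\gamma'|$, where $w:\R^d\to[1,K]$ is smooth and $\gamma$ runs over the Lipschitz curves from $x$ to $y$.
\end{definition}

Rescaling a metric does not change its neighbors, so the lower constant in \eqref{eq:distortion} is only a normalization. A field of matrices with $I\preceq M(x)\preceq K^2I$ defines a Riemannian metric in $\Len_K$, and $\Conf_K$ is the case $M(x)=w(x)^2I$. For constant $M$ this is, up to scale, the condition number constraint of~\cite{liao}. That paper uses squared distances, so its parameter is our $K^2$.

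\subsection{Nearest Neighbors with a Learned Metric}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\R^d\times\{0,1\}$. We always assume that the law $\mu$ of $X$ has a density $p$. Put $\eta(x)=\Prob(Y=1\mid X=x)$, and let $p_1=p\eta$ and $p_0=p(1-\eta)$ be the class densities. We call the distribution \emph{regular} if $p_0$ and $p_1$ are H\"older continuous in a neighborhood of $\mu$-almost every point. In the \emph{uniform model}, $\mu$ is uniform on $[0,1]^d$ and $\eta$ is a constant in $(1/2,1)$.

The \emph{vote} $\eta_\rho(x)$ is the mean label of the $k$ sample points nearest to $x$ under $\rho$, with ties broken by index. The kNN rule predicts $1$ when $\eta_\rho(x)>1/2$. Let $\Risk(\rho)$ be its test error given the sample, and let $\Risk^*$ be the Bayes risk. The leave-one-out error $\Rloo(\rho)$ is the fraction of sample points that are misclassified by their $k$ nearest other sample points under $\rho$. For a class $\mathcal M$ of metrics, set
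\[
\Delta(\mathcal M)=\E\sup_{\rho\in\mathcal M}\int|\eta_\rho-\eta|\,d\mu .
\]
The supremum is inside the expectation, so an upper bound on $\Delta(\mathcal M)$ covers every algorithm that selects a metric from $\mathcal M$ using the sample. Expectations of suprema may be read as outer expectations.

\subsection{Geometric Meaning of Distortion}

In a length metric, each point near the boundary of a ball is joined to the center by a geodesic. The distortion bound surrounds this geodesic with a cone of deeper points, of opening about $1/K$. At each scale the cone takes up a fraction about $K^{1-d}$ of the nearby volume. The following lemma accumulates this over all scales.

\begin{lemma}\label{lem:shell}
Let $\rho\in\Len_K$, $x\in\R^d$ and $r,\delta>0$. Then
\[
\big|\{y:r-\delta<\rho(x,y)\le r\}\big|\le e\left(\frac{2K\delta}{r}\right)^{c/K^{d-1}}\big|\{y:\rho(x,y)\le r\}\big| .
\]
\end{lemma}

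\section{Generalization Bound}\label{sect:upper}

Our upper bound holds at each query separately. For $x$ with $p(x)>0$, define the local scale and the local oscillation
\[
h(x)=\Big(\frac{k}{np(x)}\Big)^{1/d},\qquad
\omega(x)=\frac nk\sum_{\sigma=0,1}\int_{B(x,(\sqrt d+2)Kh(x))}|p_\sigma(y)-p_\sigma(x)|\,dy .
\]

\begin{theorem}\label{thm:upper}
Let $K\ge1$, $1\le k\le n$ and $p(x)>0$. There is a random variable $D(x)\ge0$ with $\E D(x)\le C\big(\omega(x)+K^dk^{-1/4}\big)$ such that, simultaneously for all $\rho\in\Len_K$,
\[
|\eta_\rho(x)-\eta(x)|\le Ck^{-c/K^{d-1}}+2D(x).
\]
\end{theorem}

\begin{corollary}\label{cor:consistent}
Let $n,k\to\infty$, and suppose that either
\begin{itemize}
\item[(a)] $K$ is fixed and $k/n\to0$, or
\item[(b)] the distribution is regular, $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and $K^{d-1}=o(\log k)$.
\end{itemize}
Then $\Delta(\Len_K)\to0$ and $\E\sup_{\rho\in\Len_K}|\Risk(\rho)-\Risk^*|\to0$. If $\Prob(\eta(X)=1/2)=0$, then also $\E\sup_{\rho\in\Len_K}|\Rloo(\rho)-\Risk^*|\to0$.
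\end{corollary}

\begin{remark}
Part (a) needs no continuity of $p$ or $\eta$. Under the last assumption, the gap between leave-one-out error and test error vanishes for every learner that respects the distortion bound.
\end{remark}

\section{Metrics That Overfit}\label{sect:lower}

\subsection{Road Metrics}

Let $T$ be a finite union of closed segments, which we call \emph{roads}. The \emph{road metric} $\rho_T\in\Len_K$ is the conformal metric with weight $w=1$ on $T$ and $w=K$ elsewhere. The next lemma gives lower bounds on its distances and lets us replace it by a smooth metric.

\begin{lemma}\label{lem:roads}
(a) Let $\psi$ be a $K$-Lipschitz function on a set containing $T$, and suppose that $\psi$ is $1$-Lipschitz on each road. Then $|\psi(x)-\psi(y)|\le\rho_T(x,y)$ on that set.

(b) There are metrics $\rho_i\in\Conf_K$ that increase pointwise to $\rho_T$. Hence, for a given sample, center and radius, the closed balls of $\rho_i$ and $\rho_T$ contain the same sample points for all large $i$.
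\end{lemma}

\subsection{Pruned Trees}

Put $\theta=2^{-1/d}$. A \emph{layout} consists of the following.
\begin{itemize}
\item Finitely many disjoint closed \emph{root boxes}. They are translates of one axis-parallel box whose sides, in coordinate order, are proportional to $1,\theta,\dots,\theta^{d-1}$.
\item A \emph{hub} $o$ outside the boxes.
\item For each box, a simple polygonal \emph{stem} from $o$ to its center. The stems have equal lengths and meet only at $o$. A stem avoids the other boxes, and meets its own box only in its last segment, which is parallel to the coordinate vector $e_2$.
\end{itemize}
A root box together with its stem is an \emph{arm}.

Halve each root box across its longest side, and repeat. A box of depth $j$ is similar to its root box with ratio $\theta^j$. For $j\ge1$, its \emph{edge} joins its center to the center of its parent. The stems are the edges of depth $0$. All infinite branches from $o$ have the same length $H$. The \emph{height} $u(z)>0$ of a point $z$ on an edge is $H$ minus the length of the tree path from $o$ to $z$.

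We want the points served by the leaves to be at road distance almost exactly $H$ from the hub. The difficulty is that a path may jump from a high edge to a low edge that passes nearby. We therefore prune the low edges in a thin tube around each edge. The tubes have codimension $d-1$, which is the source of the exponent in (iii).

\begin{lemma}\label{lem:tree}
For each layout there is $C_*\ge4$ with the following property. For all $L\ge C_*$ and $0<\ell\le1/C_*$, there are a finite subtree $T$ containing the stems, and a union $S$ of boxes of diameter at most $\ell$ whose centers lie on $T$, such that:
\begin{itemize}
\item[(i)] $|u(z)-u(z')|\le L|z-z'|$ for all $z,z'\in T$;
\item[(ii)] $u(z)\le L(|y-z|+\ell)$ for all $z\in T$ and $y\in S$;
\item[(iii)] $S$ fills at least a fraction $\ell^{\,C_*/L^{d-1}}$ of the volume of the root boxes;
\item[(iv)] any two of the segments forming $T$ either meet or are at distance at least $\ell/C_*$;
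\item[(v)] if the tree path from $o$ to $z\in T$ passes within $4\ell$ of $y\in S$, then $u(z)\le5L\ell$ and $|z-y|\le9L\ell$.
\end{itemize}
\end{lemma}

We call the boxes forming $S$ the \emph{leaf boxes}. By cutting the roads around a sample point in $S$, a learner can remove that point from a neighborhood without disturbing the others. This yields the following lower bound.

\begin{proposition}\label{pro:lower}
There are $c_1,C_1>0$, depending only on $d$, with the following property. Let $\bar p_0,\bar p_1>0$, $\bar p=\bar p_0+\bar p_1$ and $\bar\eta=\bar p_1/\bar p$. Suppose that $|p_\sigma-\bar p_\sigma|\le\zeta\bar p$ on a cube $Q$ for $\sigma=0,1$. Put $\tau=\bar\eta(1-\bar\eta)k^{-C_1/K^{d-1}}$. If
\[
K\ge C_1,\qquad K^{d-1}\le\log k,\qquad \zeta+k^{-1/2}\le c_1\tau,\qquad k\le c_1n\mu(Q),
\]
then $\Delta(\Conf_K)\ge c_1\,\mu(Q)\,\tau^{d+1}$.
\end{proposition}

\section{The Sharp Threshold}\label{sect:threshold}

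In this section $\mathcal M_K$ is any class with $\Conf_K\subset\mathcal M_K\subset\Len_K$, for example all Riemannian metrics satisfying \eqref{eq:distortion}.

\begin{theorem}\label{thm:rate}
In the uniform model, for all $K\ge1$ and $1\le k\le\sqrt n$,
\[
c_\eta\,k^{-C/K^{d-1}}\le\Delta(\mathcal M_K)\le C\,k^{-c/K^{d-1}},
\]
where $c,C$ depend only on $d$, and $c_\eta>0$ depends only on $d$ and $\eta$.
\end{theorem}

Thus, in this model and with $n\ge k^2$, the number of neighbors that is necessary and sufficient for a small error $\alpha$ is $(1/\alpha)^{\Theta(K^{d-1})}$. The resulting threshold is the same for all regular noisy distributions.

\begin{theorem}\label{thm:threshold}
Let the distribution be regular with $\Risk^*>0$. Let $k=k_n\to\infty$ with $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and let $K=K_n\ge1$. Then
\[
\Delta(\mathcal M_K)\to0\qquad\text{if and only if}\qquad K=o\big((\log k)^{1/(d-1)}\big).
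\]
\end{theorem}

Our last theorem shows the effect on classification.

\begin{theorem}\label{thm:collapse}
Consider the uniform model, and let $k\to\infty$ with $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. For each $\alpha>0$ there are positive constants $\lambda=\lambda(d,\eta)$ and $\Lambda=\Lambda(d,\eta,\alpha)$ such that:
\begin{itemize}
\item[(a)] If $K^{d-1}\le\lambda\log k$, then $\E\sup_{\rho\in\Len_K}\big(|\Risk(\rho)-\Risk^*|+|\Rloo(\rho)-\Risk^*|\big)\to0$.
\item[(b)] If $K^{d-1}\ge\Lambda\log k$, then there are sample-dependent metrics $\rho_n\in\Conf_K$ with
\[
\liminf_n\E\Risk(\rho_n)\ge1-\Risk^*-\alpha
\qquad\text{and, if }d\ge3,\qquad
\limsup_n\E\Rloo(\rho_n)\le\alpha .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Three points deserve comment.

First, $1-\Risk^*$ is the risk of the worst classifier. For $d\ge3$, the metric in (b) therefore looks almost perfect on the sample and is almost as bad as possible on new data.

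Second, the generalization gap does not require a malicious learner. In the setting of (b) with $d\ge3$, any learner that minimizes $\Rloo$ over $\mathcal M_K$ up to $o(1)$ has an expected gap of at least $\Risk^*-\alpha-o(1)$, since its test error is at least $\Risk^*$.

Third, the metrics in (b) have $M(x)=w(x)^2I$, so every local matrix has condition number $1$. Bounding the condition number of each local matrix separately does not exclude them. The constraint must compare the matrices at different points, as \eqref{eq:distortion} does.
\end{remark}

\section{Conclusions}

For inputs with a density, a fixed distortion bound makes Riemannian metric learning safe for kNN in the limit, with no other regularization. This supports the proposal of~\cite{liao} in a nonparametric setting. The protection is expensive: in the worst case it requires a number of neighbors exponential in $K^{d-1}$. We have not determined the best constants in the exponent, the leave-one-out statement of Theorem~\ref{thm:collapse}(b) in the plane, or the behavior for inputs without a density.

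\section{Appendix}

\subsection{Proofs in Section~\ref{sect:model}}

\textbf{Proof of Lemma~\ref{lem:shell}.}
\begin{proof}
Put $u=r-\rho(x,\cdot)$, $\Omega=\{u\ge0\}$ and $E=\{0\le u<\delta\}$. The function $u$ is $K$-Lipschitz. We may assume that $2K\delta<r$ and $|E|>0$. Define
\[
\Phi(y,z)=\frac{\one\{|y-z|\le2u(z)\}}{u(z)\,|y-z|^{d-1}}
\]
when $u(z)>0$, and $\Phi(y,z)=0$ otherwise. We estimate its integral over $E\times\Omega$ in two ways.

Fix $y\in E$. Then $|x-y|\ge(r-\delta)/K\ge r/(2K)$. The length space $(\R^d,\rho)$ is complete and locally compact, so a shortest path joins $y$ to $x$. For $\delta<t<r/(2K)$, this path contains a point $z_t$ with $|z_t-y|=t$, and
\[
U:=u(z_t)=u(y)+\rho(y,z_t)\in[t,2Kt].
\]
Consider the cap of the sphere $\{|z-y|=t\}$ on which $|z-z_t|\le U/(2K)$. Since $U/(2K)\le t$, its area is at least $c(U/K)^{d-1}$. On this cap $U/2\le u(z)\le3U/2$, and hence $|y-z|\le2u(z)$. The integral of $\Phi(y,\cdot)$ over the sphere is therefore at least
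\[
c\,\frac{(U/K)^{d-1}}{Ut^{d-1}}=\frac{c}{K^{d-1}t}\Big(\frac Ut\Big)^{d-2}\ge\frac{c}{K^{d-1}t}.
\]
Integrating over $t$ and $y$ gives
\[
\int_E\int_\Omega\Phi\,dz\,dy\ge cK^{1-d}\,|E|\log\frac r{2K\delta}.
\]

Now fix $z$, and let $F\le1$ be the Hardy--Littlewood maximal function of $\one_E$. Summing over dyadic annuli around $z$ gives $\int_E\Phi(y,z)\,dy\le CF(z)$. The maximal inequality states that $|\{F>t\}|\le C|E|/t$. Hence
\[
\int_\Omega\int_E\Phi\,dy\,dz\le C\int_0^1\min\{|\Omega|,C|E|/t\}\,dt\le C|E|\Big(1+\log\frac{|\Omega|}{|E|}\Big).
\]
Thus $1+\log(|\Omega|/|E|)\ge cK^{1-d}\log(r/(2K\delta))$, which is the claim.
\end{proof}

\subsection{Proofs in Section~\ref{sect:upper}}

\textbf{Proof of Theorem~\ref{thm:upper}.}
\begin{proof}
Translate $x$ to $0$ and measure all lengths in units of $h(x)$. This preserves $\Len_K$. Put $\pi_1=\eta(x)$ and $\pi_0=1-\eta(x)$. Let $\nu_\sigma(A)$ be the number of sample points in $A$ with label $\sigma$, divided by $k$.

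Partition $\R^d$ into congruent cubes of diameter $a=k^{-1/(2d)}$. Let $\mathcal Q$ consist of those that meet $B(0,(\sqrt d+1)K)$. There are at most $CK^dk^{1/2}$ of them. Define
\[
D_\sigma=\sum_{Q\in\mathcal Q}\big|\nu_\sigma(Q)-\pi_\sigma|Q|\big|,\qquad D=D_0+D_1 .
\]
We have $\sum_{\sigma,Q}\big|\E\nu_\sigma(Q)-\pi_\sigma|Q|\big|\le\omega(x)$ and $\operatorname{Var}\nu_\sigma(Q)\le\E\nu_\sigma(Q)/k$. By the Cauchy--Schwarz inequality,
\[
\E D\le\omega(x)+C\sqrt{K^dk^{-1/2}\,(K^d+\omega(x))}\le C\big(\omega(x)+K^dk^{-1/4}\big).
\]

The asserted inequality is trivial if $D>1/2$, so assume $D\le1/2$. The cubes that meet $[-1,1]^d$ then contain at least $k$ sample points, all in $B(0,\sqrt d+1)$. Fix $\rho\in\Len_K$ and let $r$ be the $\rho$-distance from $0$ to its $k$th neighbor. Then $r\le(\sqrt d+1)K$, so every cube meeting $\{\rho(0,\cdot)\le r\}$ belongs to $\mathcal Q$. Put
\[
\Omega_-=\{\rho(0,\cdot)\le r-2Ka\},\qquad\Omega_+=\{\rho(0,\cdot)\le r+Ka\}.
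\]
If a cube meets $\Omega_-$, all its sample points are neighbors. If a cube contains a neighbor, it lies in $\Omega_+$. So the fraction $f_\sigma$ of neighbors with label $\sigma$ satisfies
\[
\pi_\sigma|\Omega_-|-D_\sigma\le f_\sigma\le\pi_\sigma|\Omega_+|+D_\sigma .
\]
Summing over $\sigma$ gives $|\Omega_-|\le1+D$ and $|\Omega_+|\ge1-D$. It follows that
\[
|f_1-\pi_1|\le|\Omega_+\setminus\Omega_-|+2D .
\]
Since $|\Omega_+|\ge1/2$ and $\Omega_+\subset B(0,r+Ka)$, we have $r+Ka\ge c$. Lemma~\ref{lem:shell} now gives $|\Omega_+\setminus\Omega_-|\le\xi|\Omega_+|$, where
\[
\xi=e\,(CK^2a)^{c/K^{d-1}}\le Ck^{-c'/K^{d-1}}.
\]
Here we used that $(CK^2)^{c/K^{d-1}}$ is bounded for $K\ge1$. If $\xi\le1/2$, then $|\Omega_+|\le2|\Omega_-|\le3$, and so $|f_1-\pi_1|\le3\xi+2D$. If $\xi>1/2$, this inequality is trivial.
\end{proof}

\textbf{Proof of Corollary~\ref{cor:consistent}.}
\begin{proof}
Up to a constant factor, $\omega(x)$ is $K^d/p(x)$ times the average of $\sum_\sigma|p_\sigma-p_\sigma(x)|$ over a ball of radius $(\sqrt d+2)Kh(x)$. In case (a), it tends to zero for $\mu$-almost every $x$ by the Lebesgue differentiation theorem. In case (b), the same follows from H\"older continuity, because $h(x)$ decays polynomially in $n$ and $K=O(\log n)$.

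By Theorem~\ref{thm:upper}, $\sup_\rho|\eta_\rho(x)-\eta(x)|$ is bounded by $\min\{1,Ck^{-c/K^{d-1}}+2D(x)\}$, whose expectation tends to zero for $\mu$-almost every $x$. Dominated convergence gives $\Delta(\Len_K)\to0$. The standard inequality $0\le\Risk(\rho)-\Risk^*\le2\int|\eta_\rho-\eta|\,d\mu$ gives the claim on the test error.

Call $i$ bad if, for some $\rho\in\Len_K$, the leave-one-out prediction at $X_i$ differs from the Bayes prediction. Apply Theorem~\ref{thm:upper} to the other $n-1$ points. If $\eta(X)\ne1/2$ almost surely, the expected fraction of bad indices tends to zero. For every $\rho$, this fraction bounds the difference between $\Rloo(\rho)$ and the empirical error of the Bayes rule, and that empirical error tends to $\Risk^*$ in mean.
\end{proof}

\subsection{Proofs in Section~\ref{sect:lower}}

\textbf{Proof of Lemma~\ref{lem:roads}.}
\begin{proof}
(a) Extend $\psi$ to a $K$-Lipschitz function on $\R^d$. For a Lipschitz curve $\gamma$, we have $|(\psi\circ\gamma)'|\le K|\gamma'|$ almost everywhere. Almost every time at which $\gamma$ lies on a given road is a limit of other such times. Thus $|(\psi\circ\gamma)'|\le|\gamma'|$ almost everywhere on $\gamma^{-1}(T)$. Integrating proves (a).

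(b) Choose a smooth $\chi\ge0$ whose zero set is $T$. The smooth weights $w_i=K-(K-1)e^{-i\chi}$ increase to $w$, so their metrics $\rho_i$ increase and are at most $\rho_T$. Fix $x,y$, and let $\gamma_i$ be a shortest path for $\rho_i$, parametrized on $[0,1]$ with constant Euclidean speed. The speeds are at most $K|x-y|$, so a subsequence converges uniformly to a Lipschitz curve $\gamma$. For fixed $j$, lower semicontinuity of length gives $\int w_j(\gamma)|\gamma'|\le\lim_i\rho_i(x,y)$. Letting $j\to\infty$ gives $\rho_T(x,y)\le\lim_i\rho_i(x,y)$. The last assertion holds because the sample is finite and the convergence is from below.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:tree}.}
\begin{proof}
In this proof, constants may depend on the layout. On an edge of depth $j$ we have $u\le C\theta^j$.

\emph{Separation of edges.} Let $P$ be a box of depth $j\ge1$. Its edge, apart from the starting point, lies in the interior of $P$. The edge also lies in the concentric half-size copy of the parent of $P$, so it is at distance at least $c\theta^j$ from the boundary of that parent. Successive splits use different coordinates, because $d\ge2$. Hence the edge lies in the hyperplane that halves $P$. It follows that an edge of depth $j$ meets the interior of no box of depth greater than $j$. The same holds for the stems, by the definition of a layout.

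Consider distinct edges of depths $j\le j'$, and points $z,z'$ on them. If $j'\ge j+2$, the first edge avoids the interior of the parent box of the second, so
\begin{equation}\label{eq:sep}
|z-z'|\ge c\theta^{j'} .
\end{equation}
If $j'\le j+1$, the facts above show that the edges can meet only at a common vertex of the tree. For $j\ge1$ and within one root box, they are axis-parallel segments with endpoints on a rectangular lattice whose spacings are of order $\theta^j$. So either they are at distance at least $c\theta^j$, or they meet at a right or straight angle. Different root boxes are a fixed distance apart, and the edges of depths $0$ and $1$ form a fixed finite polygonal tree. Therefore
\begin{equation}\label{eq:near}
|u(z)-u(z')|\le C|z-z'|\qquad\text{whenever }j'\le j+1 .
\end{equation}

\emph{Pruning.} Let $J$ be the least depth at which the boxes have diameter at most $\ell$. Then $\theta^J$ is of order $\ell$, and $J\le C\log(1/\ell)$. Let $b\ge2$ be an integer. For each $j\ge0$, discard every box of depth $j+b$ that comes within $\theta^{j+b}$ of an edge of depth $j$, together with all its descendants. Let $T$ consist of the edges of the surviving boxes of depth at most $J$. Let $S$ be the union of the surviving boxes of depth $J$. The separation estimates above give (iv).

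Let $z,z'\in T$ lie on edges of depths $j$ and $j'\ge j+2$. Then $|z-z'|\ge c\theta^{j+b}$, by \eqref{eq:sep} if $j'<j+b$ and by the pruning rule otherwise. Together with \eqref{eq:near}, this shows that $u$ is $C\theta^{-b}$-Lipschitz on $T$.

Next let $y\in S$, and let $z\in T$ have depth $j$. If $j\le J-b$, then $|y-z|\ge\theta^{j+b}$. Otherwise $u(z)\le C\theta^{J-b}$. In both cases $u(z)\le C\theta^{-b}(|y-z|+\ell)$. Choose $b$ maximal with $C\theta^{-b}\le L$, using the larger of the last two constants. This gives (i) and (ii).

\emph{Surviving volume.} Inside a box of depth $j$, the boxes of depth $j+b$ discarded by the rule for $j$ lie within $C\theta^{j+b}$ of boundedly many segments of length at most $C\theta^j$. They fill a fraction at most $q=C\theta^{b(d-1)}\le CL^{1-d}$ of that box. Since $b\le C\log L$, we have $qb\le1/4$ when $C_*$ is large.

Let $s_j$ be the surviving fraction at depth $j$. Then $s_j=1$ for $j<b$, and $s_j\ge s_{j-1}-qs_{j-b}$ for $j\ge b$. We claim that $s_j\ge(1-2q)s_{j-1}$. This follows by induction, since the earlier cases give $s_{j-b}\le(1-2q)^{-b}s_{j-1}\le2s_{j-1}$. Hence $s_J\ge e^{-4qJ}$, which gives (iii).

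Finally, let the path from $o$ to $z$ contain a point $z'$ with $|z'-y|\le4\ell$. By (ii), $u(z)\le u(z')\le5L\ell$. Also $|z-z'|\le u(z')-u(z)\le5L\ell$. This gives (v).
\end{proof}

\textbf{Proof of Proposition~\ref{pro:lower}.}
\begin{proof}
\emph{One block.} We work in the block $[-8,8]^d$. Use the layout with one root box, centered at $0$ and of longest side $1$, and a straight stem from $o=-2e_2$. Apply Lemma~\ref{lem:tree} with $L=K/2$ and $\ell=k^{-2}$. For large $C_1$ this is allowed, we have $K\ge H$, and $s:=|S|\ge ck^{-C_1/K^{d-1}}$.

The queries will be the points $x\in B(x_0,\delta)$, where $x_0=-3e_2$ and $\delta\le1/10$ is chosen below. They satisfy
\begin{equation}\label{eq:gate}
K|x-z|\ge K|x-o|+H-u(z)\qquad(z\in T).
\end{equation}
Indeed, on the stem we have $|x-z|\ge|x-o|+|z-o|/2$ and $H-u(z)=|z-o|$. In the root box we have $|x-z|\ge2.4$, while $|x-o|\le1.1$. Define
\begin{gather*}
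r_x=K|x-o|+H+K\ell,\qquad E_x=B(x,r_x/K)\cup U,\\
U=\{y:K|y-z|\le u(z)+K\ell\text{ for some }z\in T\}.
\end{gather*}
These sets lie in the block and do not depend on the sample. We have $S\subset U$. Also $S$ is disjoint from $B(x,r_x/K)$, because $r_x/K\le2.35$.

Call a sample point \emph{marked} if it lies in $S$ and has label $0$. Obtain $T'$ from $T$ by deleting the open ball of radius $4\ell$ around each marked point. Call the block \emph{separated} if its sample points are more than $10K\ell$ apart. We claim that, in a separated block,
\begin{equation}\label{eq:content}
\rho_{T'}(x,X_i)\le r_x\quad\Longleftrightarrow\quad X_i\in E_x\text{ and }X_i\text{ is not marked}.
\end{equation}

For the forward implication, put
\[
\hat u(y)=\max_{z\in T'}\big(u(z)-K|y-z|\big),\qquad
\psi(y)=\min\big\{K|x-y|,\ K|x-o|+H-\hat u(y)\big\}.
\]
The function $\psi$ is $K$-Lipschitz, and $\psi(x)\le0$. By Lemma~\ref{lem:tree}(i), $\hat u=u$ on $T'$. By \eqref{eq:gate}, $\psi=K|x-o|+H-u$ there. Lemma~\ref{lem:roads}(a) thus gives $\rho_{T'}(x,y)\ge\psi(y)$. If $\psi(y)\le r_x$, then $y\in B(x,r_x/K)$ or $\hat u(y)\ge-K\ell$, and so $y\in E_x$. A marked point $y$ satisfies neither alternative, because Lemma~\ref{lem:tree}(ii) gives
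\[
\hat u(y)\le\max_{z\in T'}\tfrac K2\big(\ell-|y-z|\big)\le-\tfrac32K\ell .
\]

Conversely, let $y\in E_x$ be an unmarked sample point. If $y\in B(x,r_x/K)$, go straight from $x$ to $y$. Otherwise choose $z\in T$ as in the definition of $U$. Go straight to $o$, along the tree to $z$, and straight to $y$. This costs at most $r_x$ unless the tree path has been cut near a marked point $y'$. In that case Lemma~\ref{lem:tree}(v) gives $|y-z|\le3.5\ell$ and $|z-y'|\le4.5K\ell$, contrary to separation. This proves \eqref{eq:content}.

A path from $x$ that leaves the block costs at least $4K>r_x$, since it crosses the road-free region outside $[-4,4]^d$. Hence roads in other blocks do not affect \eqref{eq:content}.

\emph{Scaling and counting.} Put $V=|E_{x_0}|$. Then $c\le V-s\le V\le C$, and $\big||E_x|-V\big|\le C\delta$ for each query. Choose $h$ so that
\[
n\bar p\,h^d\big(V-(1-\bar\eta)s\big)=k .
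\]
Pack $Q$ with copies of the block, scaled by $h$, and build the roads in each copy. Since $k\le c_1n\mu(Q)$, the copies can cover a constant fraction of $Q$. A given copy fails to be separated with probability at most $Ck^2(K\ell)^d\le C/k$, where we used $K^d\le\log^2k$.

Fix a query $x$ in one copy. Let $N_1$ count the points of label $1$ in $E_x$, and let $N_0$ count the points of label $0$ in $E_x\setminus S$. Put $N=N_0+N_1$. Both $N_1$ and $N$ are binomial, and
\[
\frac{\E N}{k}=1+O(\delta+\zeta),\qquad
\frac{\E N_1}{k}=\frac{\bar\eta V}{V-(1-\bar\eta)s}+O(\delta+\zeta)\ge\bar\eta+c\tau-C(\delta+\zeta).
\]
Also $|\eta(x)-\bar\eta|\le C\zeta$. Hence $Z(x)=(N_1-|N-k|)/k-\eta(x)$ satisfies $Z(x)\le1$ and
\[
\E\big[Z(x)\one\{\text{the copy is separated}\}\big]\ge c\tau-C(\delta+\zeta+k^{-1/2}).
\]
Take $\delta$ to be a small constant multiple of $\tau$, and then take $c_1$ small. The right side is then at least $c\tau/2$.

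The set of sample points in a closed ball about $x$ and the set of its $k$ neighbors are nested. So any metric whose ball has the content described in \eqref{eq:content} satisfies $\eta_\rho(x)-\eta(x)\ge Z(x)$. In a separated copy this holds for all sufficiently close smooth approximations from Lemma~\ref{lem:roads}(b). The queries have total mass at least $c\delta^d\mu(Q)$. Integrating over them and applying Fatou's lemma gives $\Delta(\Conf_K)\ge c\,\mu(Q)\tau^{d+1}$.
\end{proof}

\subsection{Proofs in Section~\ref{sect:threshold}}

\textbf{Proof of Theorem~\ref{thm:rate}.}
\begin{proof}
The upper bound is trivial if $K^{d-1}>\log k$, so assume otherwise. Here $h(x)=(k/n)^{1/d}\le k^{-1/d}$. Thus $\omega(x)=0$ outside a boundary strip of mass at most $CKk^{-1/d}$. Theorem~\ref{thm:upper} gives
\[
\Delta(\Len_K)\le Ck^{-c/K^{d-1}}+CK^dk^{-1/4}+CKk^{-1/d}.
\]
Since $K^d\le\log^2k$, the first term absorbs the others after adjusting the constants.

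For the lower bound, the Euclidean metric alone gives $\Delta(\Conf_K)\ge c_\eta k^{-1/2}$, because $k$ times its vote is binomial. Choose $K_1\ge C_1$ with $C_1/K_1^{d-1}\le1/4$. The Euclidean bound proves the claim when $K\le K_1$, provided $C\ge K_1^{d-1}/2$. It also proves the claim when $k$ is below any constant depending on $d$ and $\eta$.

In the remaining cases, apply Proposition~\ref{pro:lower} with $Q=[0,1]^d$, $\zeta=0$ and distortion $K'=\min\{K,(\log k)^{1/(d-1)}\}\ge K_1$. Its hypotheses hold for large $k$, because $\tau\ge\eta(1-\eta)k^{-1/4}$ and $k/n\le1/k$. If $K'=K$, we obtain the stated bound. If $K'<K$, we obtain a positive constant, which also suffices.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:threshold}.}
\begin{proof}
Sufficiency is Corollary~\ref{cor:consistent}(b). For necessity, suppose that $K^{d-1}\ge a\log k$ along a subsequence, where $0<a\le1$. The class $\Conf_K$ grows with $K$, so we may assume equality.

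Since $\Risk^*>0$ and the distribution is regular, there is a point at which both class densities are positive and continuous. Let $\bar p_0,\bar p_1$ be their values there. Then $\tau=\bar\eta(1-\bar\eta)e^{-C_1/a}$ does not depend on $n$. Choose a cube $Q$ around the point so small that $\zeta\le c_1\tau/2$. For all large $n$ in the subsequence, Proposition~\ref{pro:lower} gives $\Delta(\Conf_K)\ge c_1\mu(Q)\tau^{d+1}$, a positive constant.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:collapse}.}
\begin{proof}
(a) Choose $\lambda$ so that $Ce^{-c/\lambda}<\eta-1/2$, with the constants of Theorem~\ref{thm:upper}. At every interior point of the cube, $\E D(x)\to0$. So, with probability tending to one, all $\rho\in\Len_K$ predict $1$ at $x$. The same holds with $n-1$ sample points. We conclude as in the proof of Corollary~\ref{cor:consistent}.

(b) We may assume that $K^{d-1}=\Lambda\log k$, so that $K\to\infty$. We build a separate road network for each label and connect the test points to the network of the minority label $0$. Constants may now depend on $d,\eta,\alpha$, and $n$ is large.

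\emph{Step 1: the layout.} Put $\beta=\min\{\alpha/2,(1-\eta)/20\}$. Take a layout in the open unit cube whose root boxes each have volume at most $\beta$ and together have volume at least $1-\beta$. To obtain one, shrink the boxes of a fine grid slightly. Draw the stems one at a time through the gaps, which stay connected, and equalize their lengths by small zigzags.

Put $\ell=k^{-2}$. If $d\ge3$, choose a direction outside the span of any two directions of segments of the unpruned tree. This is possible because there are only finitely many such directions. Let $v$ have this direction and length $\ell/(2C_*)$. Every tree $T$ supplied by Lemma~\ref{lem:tree} satisfies
\begin{equation}\label{eq:shift}
\dist(T,T+v)\ge c_2\ell,
\end{equation}
where $c_2\in(0,1]$ depends only on the layout. For two disjoint segments this follows from (iv). Two segments that meet lie in a common line or plane, and the shift moves one of them a distance at least $c|v|$ away from it. If $d=2$, put $v=0$ and $c_2=1$; we do not use \eqref{eq:shift} in that case.

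Apply Lemma~\ref{lem:tree} with $L=c_2K/100$. By (iii), we can choose $\Lambda$ so large that $|S|\ge1-2\beta$. Define $h$ by $nh^d=2k/(1-\eta)$. Tile $[0,1]^d$, apart from a set of volume $o(1)$, by blocks of side $h$, each carrying a scaled copy of the layout. We describe one block in its own coordinates.

\emph{Step 2: the networks.} For a sample point $y\in S$, let $m(y)$ be the center of its leaf box. To form $T_0$, delete from $T$ the open ball of radius $4\ell$ around each sample point of label $1$ in $S$. Then add the \emph{connector} $[m(y),y]$ for each sample point $y\in S$ of label $0$.

If $d\ge3$, form $T_1$ as follows. For each sample point $y\in S$ of label $1$, take the tree path from $o$ to $m(y)$, shifted by $v$, and add the connector $[m(y)+v,y]$. If $d=2$, let $T_1$ be the finite set of these points $y$. Let $\rho$ be the road metric of the union of the networks $T_0\cup T_1$ over all blocks.

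Call the block \emph{good} if the following conditions hold.
\begin{itemize}
\item[(G1)] Its sample points are more than $10K\ell$ apart.
\item[(G2)] Its sample points of label $0$ are at distance at least $4\ell$ from $T_1$.
\item[(G3)] For each root box $P$, the set $S\setminus P$ contains at least $k$ points of each label, and the rest of the block contains fewer than $k/2$ points.
\end{itemize}
A block is good with probability tending to one. Indeed, (G1) fails with probability at most $Ck^2(K\ell)^d$. For $d=2$, (G2) follows from (G1). For $d\ge3$, the $4\ell$-neighborhood of one path with its connector has volume at most $C\ell^{d-1}$, so (G2) fails with probability at most $Ck^2\ell^{d-1}$. For (G3), note that $|S\setminus P|\ge1-3\beta$. The expected counts are therefore at least $1.7k$ and at most $0.3k$ respectively, and Chebyshev's inequality applies.

In a good block,
\begin{equation}\label{eq:apart}
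\dist(T_0,T_1)\ge c_2\ell .
\end{equation}
For the connectors of $T_0$, this follows from (G2). Between the rest of $T_0$ and the connectors or isolated points of $T_1$, it follows from the deletions. The remaining case is \eqref{eq:shift}.

\emph{Step 3: the queries.} Fix a good block. We consider two kinds of query $x\in S$, each with a type $t\in\{0,1\}$.
\begin{itemize}
\item A \emph{test query} is more than $10K\ell$ from every sample point of the block and at least $4\ell$ from $T_1$. Its type is $0$.
\item When $d\ge3$, a \emph{training query} is a sample point in $S$. Its type is its label.
\end{itemize}
Let $P$ be the root box containing $x$. Put $\delta=\dist(x,T_t)$, so that $\delta\le\ell$, with $\delta=0$ for a training query. Put $r_x=2H+K\delta+4\ell$. We claim that, for every sample point $y\in S\setminus P$,
\begin{equation}\label{eq:types}
\rho(x,y)\le r_x\quad\Longleftrightarrow\quad y\text{ has label }t .
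\end{equation}
The roads and root boxes stay a fixed distance from the boundary of the block. A path from $x$ that leaves the block therefore costs at least $cK>r_x$. So the other blocks can be ignored, and they contain no point within distance $r_x$ of $x$.

Suppose that $y$ has label $t$. Go from $x$ to the nearest point of $T_t$, along the network to its hub $o+tv$, and along the network to $y$. The two tree paths cost at most $2H$, and the connectors cost at most $4\ell$. For $t=0$, neither tree path has been cut, by Lemma~\ref{lem:tree}(v), (G1) and the definition of a test query. Thus $\rho(x,y)\le r_x$.

Suppose now that $y$ has label $1-t$. Let $S'$ be the closed $\ell$-neighborhood of $S$. Define $\tilde u=\max\{u-2L\ell,0\}$ on $T$, and $\tilde u=0$ on $S'$. By Lemma~\ref{lem:tree}(i) and (ii), this is a well-defined $L$-Lipschitz function. Assign each point of $S'$ to the arm of the nearest root box. Put $\tilde H=H-2L\ell$, and define on $T\cup S'$
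\[
\varphi=\tilde u\ \text{ on the arm of }P,\qquad\varphi=2\tilde H-\tilde u\ \text{ on the other arms}.
\]
For $z,z'$ on different arms, $(\tilde H-\tilde u(z))+(\tilde H-\tilde u(z'))\le C|z-z'|$. This holds because the arms leave $o$ in distinct directions and are otherwise a fixed distance apart. Since $L\to\infty$, the function $\varphi\ge0$ is $L$-Lipschitz. It is $1$-Lipschitz on each segment of $T$, and it is constant on the part of $S'$ in each arm. For $\sigma=0,1$, define
\[
\psi(z)=\varphi(z-\sigma v)+50L\ell\,\one\{\sigma\ne t\}\quad(z\in T_\sigma),\qquad\psi(x)=-(K-L)\delta .
\]
For a training query, both definitions give $\psi(x)=0$. The function $\psi$ is $L$-Lipschitz on each network, $1$-Lipschitz on each road, and constant on each connector. For $z\in T_0$ and $z'\in T_1$, inequality \eqref{eq:apart} gives
\[
|\psi(z)-\psi(z')|\le L|z-z'|+51L\ell\le\frac{52L}{c_2}|z-z'|\le K|z-z'| .
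\]
For a test query we must also compare $x$ with the networks. Since $\varphi(x)=0$,
\begin{align*}
0\le\psi(z)-\psi(x)&\le L|z-x|+(K-L)\delta\le K|z-x| &&(z\in T_0),\\
0\le\psi(z)-\psi(x)&\le L|z-x|+51L\ell+K\ell\le K|z-x| &&(z\in T_1),
\end{align*}
where the second line uses $|z-x|\ge4\ell$. Thus $\psi$ is $K$-Lipschitz, and Lemma~\ref{lem:roads}(a) shows that every path from $x$ to $y$ within the block costs at least
\[
\psi(y)-\psi(x)=2\tilde H+50L\ell+(K-L)\delta\ge2H+K\delta+45L\ell>r_x .
\]
This proves \eqref{eq:types}.

\emph{Step 4: the errors.} By \eqref{eq:types} and (G3), the closed $\rho$-ball of radius $r_x$ about $x$ contains at least $k$ sample points other than $x$. Fewer than $k/2$ of its sample points have label $1-t$. The rule therefore predicts $t$ at $x$, where $x$ is left out if it is a training query. By Lemma~\ref{lem:roads}(b), some $\rho_n\in\Conf_K$ makes the same predictions at all training queries, and at all test queries outside a set of mass $1/n$.

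The volume estimates of Step~2 show that the part of $S$ excluded from the test queries has expected volume $o(1)$. So the rule predicts $0$ on a set of expected mass at least $1-2\beta-o(1)$. Since $\Risk^*=1-\eta$,
\[
\E\Risk(\rho_n)\ge\eta(1-2\beta)-o(1)\ge1-\Risk^*-\alpha-o(1).
\]
If $d\ge3$, every sample point in the set $S$ of a good block is classified correctly when left out. The number of points in a block has second moment $O(k^2)$. By the Cauchy--Schwarz inequality, the blocks that are not good therefore contain an expected fraction $o(1)$ of the sample. Hence $\E\Rloo(\rho_n)\le2\beta+o(1)\le\alpha+o(1)$.
\end{proof}

\end{document}
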